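\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{ShareSkip: Gradient Skipping by Data Importance\\
with Near-Optimal Computation and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{GradSkip} method of \citet{gradskip} lets clients with less important
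data compute fewer gradients at no cost in communication. It measures importance
by the local condition number $\kappa_i$, which ignores how much of a client's
data the other clients already represent. We measure importance by the largest
share $\sigma_i\in(0,1]$ of the total curvature that client $i$ holds, at any
point and in any direction. For $n$ arbitrary smooth convex losses with a strongly
convex average, our method \alg{ShareSkip} asks client $i$ for only
$\tO\big((1+\sqrt{\sigma_i\kappa_i/n})\log\frac1\eps\big)$ gradients over the
whole run. It uses $\cO(\sqrt{\bar\kappa}\log\frac1\eps)$ communication rounds,
where $\bar\kappa$ is the mean of the $\kappa_i$. Up to logarithms, the optimal
finite-sum complexity $n+\sqrt{n\bar\kappa}$ thus becomes
$n+\sqrt{\rho\bar\kappa}$, where $\rho=\sum_i\sigma_i$ lies between $1$ and $n$.
To our knowledge, such a bound was available only for quadratic and nearly
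quadratic losses. The main tool is a dimension-free sampling inequality for convex
functions, which takes the place of the matrix Chernoff bound. Under interpolation
the dependence on $n$ disappears. Lower bounds for randomized zero-respecting
methods match both costs up to logarithmic factors.
\end{abstract}

\section{Introduction}

In \emph{Federated Learning (FL)}, $n$ clients train one model with the help of a
server while keeping their data \citep{mcmahan}. The underlying problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.
\end{equation}
Here each $f_i$ is convex and $L_i$-smooth, and $f$ is $\mu$-strongly convex with
minimizer $x_\star$. We write
\[
\kappa_i=\frac{L_i}{\mu},\qquad \bar L=\frac1n\sum_{i=1}^nL_i,\qquad
\bar\kappa=\frac{\bar L}{\mu},\qquad \Lambda=1+\ln\bar\kappa,
\]
and simply $\kappa$ when all $\kappa_i$ are equal. The notation $\cO$ hides
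absolute constants, and $\tO$ also hides powers of $\Lambda$. The Bregman
divergence of a function $\phi$ is
$D_\phi(x,y)=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}$. In the rest of this section
we omit the factor $\log\frac1\eps$ from complexities.

\subsection{Communication Costs}
\alg{ProxSkip} \citep{proxskip} solves \eqref{eq:problem} in
$\sqrt{\kappa_{\max}}$ rounds using local gradient steps, where
$\kappa_{\max}=\max_i\kappa_i$. Accelerated gradient descent (\alg{AGD}) needs
$\sqrt{\bar\kappa}$ rounds \citep{nesterov}. For equal condition numbers neither
can be improved in general \citep{arjevani}. This leaves the question of how much
the clients must compute in order to reach that number of rounds.

\subsection{Computational Costs}
\citet{gradskip} posed this question client by client. Their method
\alg{GradSkip} keeps the communication complexity of \alg{ProxSkip}, while client
$i$ evaluates about $\min\{\kappa_i,\sqrt{\kappa_{\max}}\}$ gradients per round.
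Sliding and multi-timescale methods also separate the costs of different summands
\citep{lanouyang,kovalevborodich,zhangjaillet}.

With accelerated variance reduction, the total number of gradients is
$n+\sqrt{n\kappa}$ \citep{katyusha,lanzhou}, or $\sum_i(1+\sqrt{\kappa_i/n})$ for
unequal condition numbers \citep{wangzhang}. These totals are essentially optimal
as functions of the condition numbers \citep{woodworth,wangzhang}. Further savings
therefore require another description of the data.

\subsection{Statistical Heterogeneity and Data Importance}
A condition number describes one client in isolation. An ill-conditioned client
may still be dispensable, because many others hold data of the same kind. We call
$\sigma_i$ an \emph{importance score} of client $i$ if
\begin{equation}\label{eq:score}
D_{f_i}(x,y)\le\sigma_i\sum_{j=1}^nD_{f_j}(x,y)\qquad\text{for all }x,y.
\end{equation}
For twice differentiable losses this says
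$\nabla^2f_i(x)\preceq\sigma_i\sum_j\nabla^2f_j(x)$. It is a relative smoothness
condition \citep{bauschke,lu}, and $\sigma_i$ is a sensitivity in the sense of
\citet{langberg}.

The choice $\sigma_i=1$ is always valid, so \eqref{eq:score} excludes no problem.
The sum $\rho=\sum_i\sigma_i$ acts as the effective number of clients. For
example, if every client's data distribution has density at most $C$ with respect
to the pooled distribution, then $\rho\le C$ for every convex loss. The condition
puts no bound on the differences between local gradients, and it allows local
Hessians to differ by order $\bar L$ even when $\rho=2$.

\subsection{Quadratic vs General Convex Losses}
For least squares, the $\sigma_i$ are leverage scores and $\rho$ bounds the
statistical condition number. There, $\sqrt{n\kappa}$ can be replaced by
$\sqrt{\rho\kappa}$ \citep{jain,agarwal,liubelkin}. The closest work to ours is
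\citet{agarwal}, who sample a subproblem by leverage scores and solve it with an
accelerated method. Their extension to generalized linear models pays polynomially
for the variation of the second derivative of the loss. Subsampled preconditioning
\citep{frangella} and stochastic Bregman methods \citep{dragomir} also depend on
extra regularity of the Hessians.

For a quadratic, the matrix Chernoff bound \citep{tropp} has to control one
Hessian. A general convex function has a different Hessian at every point.
Controlling all points at once, as sensitivity sampling does, costs a factor of
the dimension \citep{feldmanlangberg}, and dimension-free uniform convergence
fails for convex losses \citep{feldman}. We show that the quadratic complexity
nevertheless holds for all smooth convex losses.

\section{Summary of Contributions}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Method & Losses & Rounds & Gradients, all clients\\
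\midrule
\alg{GradSkip} & convex & $\sqrt\kappa$ & $n\kappa$\\
\alg{AGD} & convex & $\sqrt\kappa$ & $n\sqrt\kappa$\\
Minibatch \alg{Katyusha} & convex & $\sqrt\kappa$ & $n+\sqrt{n\kappa}$\\
Leverage score sampling & least squares & not studied & $n+\sqrt{\rho\kappa}$\\
\alg{ShareSkip} (Theorem~\ref{thm:main}) & convex & $\sqrt\kappa$ & $n+\sqrt{\rho\kappa}$\\
Lower bound (Theorem~\ref{thm:lower}) & convex & $\sqrt\kappa$ if $\rho\ge2$ & $n+\sqrt{\rho\kappa}$\\
\bottomrule
\end{tabular}
\caption{Complexities for $\kappa_i=\kappa$ and $\sigma_i=\rho/n$, without
logarithmic factors.}
\end{table}

\subsection{ShareSkip: Computation According to Importance}
In \alg{ShareSkip} (Algorithm~\ref{alg:main}), client $i$ computes
$\tO\big((1+\sqrt{\sigma_i\kappa_i/n})\log\frac1\eps\big)$ gradients in
expectation. The expected number of rounds is
$\cO(\sqrt{\bar\kappa}\log\frac1\eps)$, with no extra logarithm
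(Theorem~\ref{thm:main}). No bound depends on the dimension, and no continuity of
the Hessians is assumed.

\subsection{A Dimension-Free Sampling Inequality}
We prove that $\tO(\rho)$ sampled convex functions satisfy an approximate Jensen
inequality even when their argument depends on the sample
(Theorem~\ref{thm:sampling}). As a result, the minimizer of a sampled model is
accurate although the model itself need not be.

\subsection{ShareSkip-I: Removing the Dependence on the Number of Clients}
If the clients share a minimizer, a simpler method contacts only
$\tO(\rho\log\frac1\eps)$ clients and computes
$\tO(\sqrt{\rho\bar\kappa}\log\frac1\eps)$ gradients in total
(Theorem~\ref{thm:interp}).

\subsection{Lower Bounds}
For randomized zero-respecting methods, the sum of $\sqrt{\sigma_i\kappa_i/n}$ is
necessary over every set of clients, apart from a subset of total score below $2$
and lower-order terms. When $\rho\ge2$, no amount of local training reduces the
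number of rounds (Theorem~\ref{thm:lower}).

\section{ShareSkip}\label{sec:main}

We work under one assumption. All results also hold in $\ell_2$, that is, for
$d=\infty$.

\begin{assumption}\label{asm:main}
Each $f_i$ is convex and $L_i$-smooth with $L_i>0$, the average $f$ is
$\mu$-strongly convex, and \eqref{eq:score} holds with known scores
$0<\sigma_i\le\min\{1,\kappa_i/n\}$.
\end{assumption}

The upper bound on $\sigma_i$ loses nothing, because $D_{f_i}\le nD_f$ and
$D_{f_i}\le\kappa_iD_f$ always hold. Summing \eqref{eq:score} over $i$ gives
$\rho\ge1$. Hence $1\le\rho\le\min\{n,\bar\kappa\}$.

\subsection{Algorithm Structure}

A \emph{cohort of size $N$} consists of independent draws $\xi_1,\dots,\xi_N$ with
$\mathrm{Prob}(\xi_k=i)=\sigma_i/\rho$. It assigns to client $i$ the weight
\[
w_i=\frac{\rho}{N\sigma_i}\,\#\{k:\xi_k=i\},\qquad\text{so that}\qquad\E w_i=1 .
\]
Given a base point $x$, a vector $g$ and a number $s>0$, the \emph{cohort model} is
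\begin{equation}\label{eq:model}
M_w(z)=\ip{g}{z-x}+\frac s2\|z-x\|^2+\frac1n\sum_{i=1}^nw_iD_{f_i}(z,x).
\end{equation}
Suppose $P$ is the sum of $f$ and a quadratic with Hessian $sI$, and
$g=\nabla P(x)$. Then the model with all weights equal to one is
$M_{\mathbf 1}=P-P(x)$. A client outside the cohort contributes one gradient to
$g$ and skips all remaining work on the model. The cohort sizes are
\begin{equation}\label{eq:N}
N(s,\eta)=\big\lceil128\,\rho\,\eta^{-2}\ln^2(1+\rho\bar L/s)\big\rceil .
\end{equation}

Minimizing a cohort model turns a point with a small gradient into a point close
to the minimizer. The gradient at the new point may be large, so this step cannot
simply be repeated. We restore a small gradient by solving a more strongly
regularized problem in the same way. This is recursive regularization
\citep{allenzhu18,foster}, arranged like a multigrid W-cycle. Its parameters are
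$s_{-1}=0$ and, for $j\ge0$,
\begin{equation}\label{eq:levels}
b_j=2^{(10/9)^j},\qquad s_j=\frac\mu6\Big(\frac{b_j}2\Big)^9,\qquad
\theta_j=\frac1{9b_j^2}.
\end{equation}
Note that $s_{j+1}=b_js_j$. Deeper levels are better conditioned and can afford
larger cohorts. This lets $s_j$ grow doubly exponentially, so the recursion has
depth $\cO(\log(2\Lambda))$.

\begin{algorithm}[h]
\caption{\alg{ShareSkip}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, the constants $\mu,L_i,\sigma_i$, number of iterations $T$
\FOR{$t=0,\dots,T-1$}
\STATE $x_{t+1}=\textsc{Cycle}_0(f,x_t)$
\ENDFOR
\STATE \textbf{procedure} $\textsc{Cycle}_j(P,x)$
\STATE \quad \textbf{if} $s_j\ge\bar L$ \textbf{then return} $x$
\STATE \quad $P'=P+\frac12(s_j-s_{j-1})\|\cdot-x\|^2$
  \hfill $\diamond$ $P'-f$ has Hessian $s_jI$
\STATE \quad $x'=\textsc{Cycle}_{j+1}(P',x)$
\STATE \quad collect all $\nabla f_i(x')$ and form $g=\nabla P'(x')$
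  \hfill $\diamond$ One gradient per client
\STATE \quad draw a cohort $w$ of size $N(s_j,\theta_j^2/8)$
\STATE \quad $x''=\textsc{Solve}(w,x',g,s_j,\theta_j)$
  \hfill $\diamond$ Only the cohort computes
\STATE \quad \textbf{return} $\textsc{Cycle}_{j+1}(P',x'')$
\end{algorithmic}
\end{algorithm}

The procedure \textsc{Solve} (Algorithm~\ref{alg:solve}) minimizes
\eqref{eq:model} approximately. It is a variant of loopless \alg{Katyusha}
\citep{katyusha,loopless} in which every client has its own anchor point, as in
\citet{ssnm}, and its own coin, as in \alg{GradSkip}.

\begin{algorithm}[h]
\caption{$\textsc{Solve}(w,x,g,s,\theta)$; the index $i$ ranges over clients with $w_i>0$}
\label{alg:solve}
\begin{algorithmic}[1]
\STATE $\psi_i=\frac{w_i}nD_{f_i}(\cdot,x)$,\quad $\ell_i=\frac{w_iL_i}n$,\quad $\ell=\sum_i\ell_i$
\STATE $\tau=(1+\sqrt{2\ell/s})^{-1}$,\quad $\tau_i=\tau\sqrt{2\ell_i/s}$,\quad $q_i=\tau_i+\tau/2$
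\STATE $z=u_i=v_i=x$,\quad $h_i=0$ \hfill $\diamond$ Invariant: $h_i=\nabla\psi_i(v_i)$
\FOR{$\lceil2\tau^{-1}\ln(12/\theta^2)\rceil$ communication rounds}
\STATE $y_i=\tau z+\tau_iv_i+(1-\tau-\tau_i)u_i$
\STATE flip independent coins $c_i\in\{0,1\}$ with $\mathrm{Prob}(c_i=1)=q_i$
  \hfill $\diamond$ No gradient is needed if $c_i=0$
\STATE $\hat g=\sum_i\big(h_i+\frac{c_i}{q_i}(\nabla\psi_i(y_i)-h_i)\big)$
\STATE $z^+=\big(z+\tau x-\frac\tau s(g+\hat g)\big)/(1+\tau)$
\STATE \textbf{if} $c_i=1$ \textbf{then} $v_i=u_i$ and $h_i=\nabla\psi_i(u_i)$
\STATE $u_i=y_i+\tau(z^+-z)$, and then $z=z^+$
\ENDFOR
\STATE \textbf{return} $z$
\end{algorithmic}
\end{algorithm}

\subsection{Reduced Local Computation}

The savings come from the fact that a small cohort suffices. We state the reason
for general convex functions.

\begin{theorem}[Sampling inequality; proof in Appendix~\ref{pf:sampling}]
\label{thm:sampling}
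Let $\xi$ take finitely many values. Let each $\phi_\xi$ be convex and
differentiable, with $\phi_\xi(0)=0$ and $\nabla\phi_\xi(0)=0$. Suppose that
$\phi=\E\phi_\xi$ is $L$-smooth and that $D_{\phi_\xi}\le\rho D_\phi$ for every
$\xi$, where $\rho\ge1$. Let $0<s\le L$ and $0<\eta\le1$, and let
$\xi_1,\dots,\xi_N$ be independent copies of $\xi$ with
\[
N\ge128\,\rho\,\eta^{-2}\ln^2(1+\rho L/s).
\]
Then every vector $Y$ that is a symmetric function of $\xi_1,\dots,\xi_N$ satisfies
\begin{equation}\label{eq:sampling}
\phi(\E Y)\le(1+\eta)\,\E\Big[\frac1N\sum_{k=1}^N\phi_{\xi_k}(Y)\Big]
+\eta s\,\E\|Y\|^2 .
\end{equation}
\end{theorem}

For $Y$ independent of the sample, this would be Jensen's inequality with
$\eta=0$. Here $Y$ may search for the places where the sample underestimates
$\phi$. The proof builds a convex potential by averaging the dilations
$\phi(\lambda x)$, $0<\lambda\le1$. Every $\phi_\xi$ varies slowly when measured by
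the Bregman divergence of this potential. If \eqref{eq:sampling} failed, the
potential would grow exponentially along the Doob martingale of $Y$, and
smoothness forbids this. Following a convex function along a martingale is a
classical device \citep{pisier}. To our knowledge, the potential and the
inequality are new.

\begin{remark}[The sample is not a uniform approximation]
Index the coordinates by the subsets $A\subset\{1,\dots,n\}$ of size $n/2$, and let
$f_i(x)=\frac\mu2\|x\|^2+\frac L2\sum_{A\ni i}x_A^2$ with $L\gg\mu$. Then
$\sigma_i=2/n$ is valid and $\rho=2$. Yet every cohort with at most $n/2$ members
misses the large curvature along some coordinate.
\end{remark}

\begin{remark}[A logarithm is necessary]
Let $d=1$ and $\rho\ge2$. Let $\phi_\xi(x)=\rho Lx^2/2$ with probability $1/\rho$,
and $\phi_\xi=0$ otherwise. If $Y$ is the indicator that all sampled functions
vanish, then \eqref{eq:sampling} reads $(1-1/\rho)^N\le2\eta s/L$. Thus
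$N=\Omega(\rho\log\frac{L}{2s})$ is required.
\end{remark}

The next two lemmas bound the sampling error and the cost of solving the model.

\begin{lemma}[A small cohort suffices; proof in Appendix~\ref{pf:cohort}]
\label{lem:cohort}
Let Assumption~\ref{asm:main} hold. Fix $x$, $g$, $s\in(0,\bar L]$ and
$\eta\in(0,1]$, and draw a cohort of size $N(s,\eta)$. Then the minimizers $Y$ of
$M_w$ and $y$ of $M_{\mathbf 1}$ satisfy
\[
\E\|Y-y\|^2\le2\eta\,\|g\|^2/s^2 .
\]
\end{lemma}

\begin{lemma}[Cost of a cohort model; proof in Appendix~\ref{pf:solve}]
\label{lem:solve}
Let Assumption~\ref{asm:main} hold and $\theta\in(0,1]$. For fixed inputs, the
output $z$ of \textsc{Solve} and the minimizer $Y$ of $M_w$ satisfy
\[
\E\|z-Y\|^2\le\theta^2\|g\|^2/(4s^2).
\]
If $w$ is a cohort of size $N$ and $\pi_i=\min\{1,N\sigma_i/\rho\}$, the expected
numbers of rounds and of gradients of $f_i$ are, respectively,
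\[
\cO\Big(\Big(1+\sqrt{\bar L/s}\Big)\ln\frac2\theta\Big)
\qquad\text{and}\qquad
\cO\Big(\Big(\pi_i+\sqrt{\frac{\pi_iL_i}{ns}}\Big)\ln\frac2\theta\Big).
\]
\end{lemma}

Informally, client $i$ joins with probability $\pi_i$. Its weight is then about
$1/\pi_i$, but its work grows only by the square root of this weight. Its expected
work is therefore multiplied by $\sqrt{\pi_i}$.

\subsection{Convergence Theory}

\begin{theorem}[Proof in Appendix~\ref{pf:main}]\label{thm:main}
Let Assumption~\ref{asm:main} hold, $\eps\in(0,\frac12]$ and
$T=\lceil\log_4\frac1\eps\rceil$. Then \alg{ShareSkip} has the following
properties:
\begin{itemize}
\item[(i)] $\E\|x_T-x_\star\|^2\le\eps\|x_0-x_\star\|^2$;
\item[(ii)] the expected number of communication rounds is
$\cO(\sqrt{\bar\kappa}\log\frac1\eps)$;
\item[(iii)] for every client $i$, the expected number of gradient evaluations is
\[
\cO\Big(\Big(\Lambda^8+\min\{1,\Lambda\sqrt{\sigma_i}\}\sqrt{\frac{\kappa_i}n}\Big)
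\log\frac1\eps\Big).
\]
\end{itemize}
In particular, the expected total number of gradients is
$\cO\big((n\Lambda^8+\Lambda\sqrt{\rho\bar\kappa})\log\frac1\eps\big)$.
\end{theorem}

Up to an absolute constant, bounds (ii) and (iii) never exceed those of
\alg{GradSkip}, where every client computes at least one gradient in each of about
$\sqrt{\kappa_{\max}}\log\frac1\eps$ rounds. The gain over accelerated variance
reduction can be $\sqrt n$, up to logarithms. For instance, if $\rho=\cO(1)$ and
$\kappa=n^2$, constant accuracy costs $\tO(n)$ gradients. The corresponding bounds
are $n^{3/2}$ for \alg{Katyusha} and $n^3$ for \alg{GradSkip}.

\subsection{Special Cases}\label{sec:special}

In each case below, scores larger than $\min\{1,\kappa_i/n\}$ are truncated to
that value.

\begin{itemize}
\item \textbf{No information about the data.} The scores
$\sigma_i=\min\{1,\kappa_i/n\}$ recover the total of \citet{wangzhang} up to
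logarithms, within $\cO(\sqrt{\bar\kappa}\log\frac1\eps)$ rounds.

\item \textbf{Bounded distribution shift.} Let
$f_i(x)=\E_{\zeta\sim\mathcal D_i}F(x;\zeta)$ with $F$ smooth and convex in $x$,
and let $\mathcal D_i\le C_i\cdot\frac1n\sum_j\mathcal D_j$ as measures. Bregman
divergences of $F(\cdot;\zeta)$ are nonnegative, so $\sigma_i=C_i/n$ is valid. In
logistic regression, flipping a label changes the loss by a linear function. The
condition is then needed only for the features, and the labels may be arbitrary.

\item \textbf{Mixtures and label skew.} If
$\mathcal D_i=\sum_{k=1}^K\alpha_{ik}\mathcal Q_k$ for common distributions
$\mathcal Q_k$, then $\sigma_i=\max_k(\alpha_{ik}/\sum_j\alpha_{jk})$ is valid and
$\rho\le K$. A client's score is its largest share of any one source.

\item \textbf{Least squares.} If $\nabla^2f_i=A_i+\mu I$ with $A_i\succeq0$ and
$\bar A=\frac1n\sum_iA_i$, then
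$n\sigma_i=1+\mathrm{tr}(A_i(\bar A+\mu I)^{-1})$ is valid and $\rho\le d+1$. We
obtain the gradient count $\tO(n+\sqrt{d\bar\kappa})$ of \citet{agarwal}.

\item \textbf{Unknown $\rho$.} Let $\kappa_i=\kappa$ and $\sigma_i=\rho/n$ with
$\rho$ unknown. By \eqref{eq:outer} below and Markov's inequality, two iterations
with a valid guess halve $\|\nabla f\|$ with probability at least $3/4$. One pass
over the clients checks this. For each halving, try the guesses $1,2,4,\dots$,
capped at $\min\{n,\kappa\}$, from the same point until the check succeeds. This
multiplies the expected cost bounds by $\cO(\log2\rho)$.
\end{itemize}

\section{ShareSkip-I}\label{sec:interp}

We now assume \emph{interpolation}: $\nabla f_i(x_\star)=0$ for all $i$.
\citet{novoselov} study minimax rates for FL in this regime under growth
conditions on the gradient noise. We use only Assumption~\ref{asm:main}.

\subsection{Algorithm Description}
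Neither the recursion nor the passes over all clients are needed. Set $s=\mu/7$
and $\theta=s/(4\rho\bar L)$. In iteration $t$, \alg{ShareSkip-I} draws a cohort
$w$ of size $N(s,\frac1{32})$ and computes
\[
g_t=\frac1n\sum_{i:\,w_i>0}w_i\nabla f_i(x_t),\qquad
x_{t+1}=\textsc{Solve}(w,x_t,g_t,s,\theta).
\]
This is an inexact minibatch proximal point method. What is new is that its batch
size depends on the condition number only logarithmically.

\subsection{Convergence Theory}

\begin{theorem}[Proof in Appendix~\ref{pf:interp}]\label{thm:interp}
Under Assumption~\ref{asm:main} and interpolation, \alg{ShareSkip-I} satisfies
$\E\|x_t-x_\star\|^2\le4^{-t}\|x_0-x_\star\|^2$. Each iteration involves
$\cO(\rho\Lambda^2)$ clients. In expectation it uses
$\cO(\Lambda\sqrt{\bar\kappa})$ rounds and
$\cO(\Lambda^3\sqrt{\sigma_i\kappa_i/n})$ gradients of $f_i$, hence
$\cO(\Lambda^3\sqrt{\rho\bar\kappa})$ gradients in total.
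\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We work in $\ell_2$ with $x_0=0$. In a round, the server contacts clients, they
compute any number of local gradients, and they reply. Messages may have any size,
and the server produces the output. A method is \emph{zero-respecting} if every
query point and the output are supported on coordinates in which some gradient
already available to that node is nonzero. It may be randomized and may know all
parameters. \alg{GradSkip} with zero initial shifts and both of our methods are of
this type.

\begin{theorem}[Proof in Appendix~\ref{pf:lower}]\label{thm:lower}
Fix $\mu$, $L_i$ and $0<\sigma_i\le\min\{1,\kappa_i/n\}$ with $\rho\ge1$, and let
$\eps\in(0,1)$. Suppose a zero-respecting method outputs $\hat x$ with
$\E\|\hat x-x_\star\|^2\le\eps\|x_\star\|^2$ on every problem satisfying
Assumption~\ref{asm:main}. Let $G_i$ be the number of gradients of $f_i$ that it
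computes.
\begin{itemize}
\item[(i)] For every set $I$ of clients there are a set $I_0\subseteq I$ with
$\sum_{i\in I_0}\sigma_i<2$ and a problem on which
\[
\sum_{i\in I}\E G_i\ge\frac18\sum_{i\in I\setminus I_0}
\Big(\sqrt{\frac{\sigma_i\kappa_i}n}-\sigma_i\Big)\ln\frac1\eps .
\]
\item[(ii)] If $\kappa_i=\kappa$ and $\sigma_i=\rho/n$ for all $i$, there is a
problem on which
\[
\sum_{i=1}^n\E G_i\ge\max\Big\{(1-\eps)n,\
\frac{\sqrt{\rho\kappa}-\rho}{12}\ln\frac1\eps\Big\}.
\]
\item[(iii)] If moreover $\rho\ge2$ and $n$ is even, there is a problem on which
the expected number of rounds is at least $\frac14(\sqrt\kappa-1)\ln\frac1\eps$.
\end{itemize}
Part (i) and the second term in (ii) remain true if the method is only required to
be accurate under interpolation.
\end{theorem}

\appendix

\section{Limitations and Future Work}
\begin{itemize}
\item The results are complexity statements. The absolute constants are very
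large, the power $\Lambda^8$ is not optimized, and we report no experiments.
\item The upper and lower bounds on gradients differ by powers of $\Lambda$, and
by $\log\frac1\eps$ in the term $n$. The lower bounds are proved for
zero-respecting methods only.
\item Unequal scores must be supplied to the method. Section~\ref{sec:special}
removes this requirement only for equal scores.
\item Without interpolation, all clients must be reachable at
$\tO(\log\frac1\eps)$ moments. Non-convex losses are not covered.
\end{itemize}

\section{Proofs for Section~\ref{sec:main} (ShareSkip)}

\subsection{Proof of Theorem~\ref{thm:sampling}}\label{pf:sampling}

Put $\delta=s/(\rho L)\in(0,1]$ and $\Gamma=2\ln(1+1/\delta)$, and define
\begin{equation}\label{eq:W}
\cW(x)=\int_0^1\frac{\phi(\lambda x)}{\lambda^2(1-\lambda+\delta)}\,d\lambda .
\end{equation}
We have $0\le\phi(\lambda x)\le\lambda^2L\|x\|^2/2$ and
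$\|\nabla\phi(\lambda x)\|\le\lambda L\|x\|$. Hence $\cW$ is finite, nonnegative,
convex and differentiable, and
\[
D_\cW(y,x)=\int_0^1\frac{D_\phi(\lambda y,\lambda x)}{\lambda^2(1-\lambda+\delta)}\,d\lambda .
\]
The proof rests on two properties of $\cW$.

\begin{lemma}[Proof in Appendix~\ref{pf:aux}]\label{lem:size}
For all $x$, $\ \cW(x)\le\Gamma\,(\phi(x)+s\|x\|^2)$.
\end{lemma}

\begin{lemma}[Proof in Appendix~\ref{pf:aux}]\label{lem:slow}
For all $\xi$, $x$, $y$ and $\alpha>0$,
\[
\phi_\xi(x)-\phi_\xi(y)\le\frac\alpha3\big(\phi_\xi(x)+s\|x\|^2\big)
+\frac\alpha6\big(\phi_\xi(y)+s\|y\|^2\big)+\frac\rho\alpha D_\cW(y,x).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $V=s\E\|Y\|^2$. The case $V=0$ is trivial, so assume $V>0$. For $0\le k\le N$
let $Y_k=\E[Y\mid\xi_1,\dots,\xi_k]$, and define
\[
A=\E\Big[\frac1N\sum_{k=1}^N\phi_{\xi_k}(Y)\Big]+V,\qquad
U_k=\E\phi(Y_k)+V,\qquad Z_k=\E\cW(Y_k)+\Gamma V .
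\]
The claim \eqref{eq:sampling} is $U_0\le(1+\eta)A$. By Jensen's inequality, $U_k$
is nondecreasing and $s\E\|Y_k\|^2\le V$. Lemma~\ref{lem:size} therefore gives
\begin{equation}\label{eq:ZU}
Z_k\le2\Gamma U_k .
\end{equation}
For $1\le k\le N$ we use three facts.
\begin{itemize}
\item Since $\xi_k$ is independent of $Y_{k-1}$, we have
$\E\phi_{\xi_k}(Y_{k-1})=U_{k-1}-V$.
\item By the conditional Jensen inequality and the symmetry of $Y$, we have
$\E\phi_{\xi_k}(Y_k)\le\E\phi_{\xi_k}(Y)=A-V$.
\item Since $(Y_k)$ is a martingale, $\E D_\cW(Y_k,Y_{k-1})=Z_k-Z_{k-1}$.
\end{itemize}
Apply Lemma~\ref{lem:slow} with $\xi=\xi_k$, $x=Y_{k-1}$, $y=Y_k$ and
$\alpha=\eta/2$, and take expectations:
\begin{equation}\label{eq:step}
U_{k-1}-A\le\frac\eta6U_{k-1}+\frac\eta{12}A+\frac{2\rho}\eta(Z_k-Z_{k-1}).
\end{equation}

Suppose that $U_0>(1+\eta)A$. Then
$A\le U_{k-1}/(1+\eta)\le(1-\eta/2)U_{k-1}$ for every $k$. Inserting this into
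\eqref{eq:step} and using \eqref{eq:ZU}, we get
\[
Z_k-Z_{k-1}\ge\frac{\eta^2}{8\rho}U_{k-1}\ge\frac{\eta^2}{16\rho\Gamma}Z_{k-1}.
\]
Now $1+t\ge e^{t/2}$ on $[0,1]$, $N\ge32\rho\Gamma^2/\eta^2$ and $Z_0\ge\Gamma V$.
It follows that
\[
Z_N\ge e^\Gamma\,\Gamma V=(1+1/\delta)^2\,\Gamma V .
\]
On the other hand, smoothness gives $U_N\le(1+\frac L{2s})V$, so \eqref{eq:ZU}
gives $Z_N\le(2+1/\delta)\Gamma V$. Since $\delta\le1$, the two bounds contradict
each other.
\end{proof}

\subsection{Proof of Auxiliary Lemmas}\label{pf:aux}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $m=\phi(\lambda x)/\lambda^2$. Convexity and $\phi(0)=0$ give
$\lambda m\le\phi(x)$. Smoothness gives
$\delta m\le\delta L\|x\|^2/2\le s\|x\|^2$. Hence
$m\le(\phi(x)+s\|x\|^2)/(\lambda+\delta)$. Finally,
\[
\int_0^1\frac{d\lambda}{(\lambda+\delta)(1-\lambda+\delta)}
=\frac{2\ln(1+1/\delta)}{1+2\delta}\le\Gamma .\qedhere
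\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Write $\psi=\phi_\xi$, $\bar\psi=\psi+s\|\cdot\|^2$ and
$\omega_\lambda=1-\lambda+\delta$. Since $0\le D_\psi\le\rho D_\phi$, the function
$\psi$ is $\rho L$-smooth, and it suffices to prove
\begin{equation}\label{eq:slow}
\psi(x)-\psi(y)\le\frac\alpha3\bar\psi(x)+\frac\alpha6\bar\psi(y)
+\frac1\alpha\int_0^1\frac{D_\psi(\lambda y,\lambda x)}{\lambda^2\omega_\lambda}\,d\lambda
\end{equation}
for every convex $\rho L$-smooth $\psi$ with $\psi(0)=0$ and $\nabla\psi(0)=0$.

We may assume that $\psi$ is twice continuously differentiable. Indeed, restrict
$\psi$ to the span of $x$ and $y$, mollify it there, and subtract the tangent at
$0$. The resulting functions satisfy the same hypotheses and converge to $\psi$
together with their gradients. The integrand in \eqref{eq:slow} is at most
$\rho L\|y-x\|^2/(2\delta)$, so the inequality passes to the limit.

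Let $e=y-x$ and $p_t=x+te$. The function $\chi(t)=\ip{\nabla\psi(p_t)}{e}$ is
nondecreasing, so $\int_0^1(2t-1)\chi(t)\,dt\ge0$. Therefore
\begin{equation}\label{eq:chi}
\psi(x)-\psi(y)=-\int_0^1\chi(t)\,dt\le-\int_0^12(1-t)\chi(t)\,dt .
\end{equation}
Let $H_{\lambda,t}=\nabla^2\psi(\lambda p_t)\succeq0$. Since $\nabla\psi(0)=0$, we
have $\chi(t)=\int_0^1\ip{H_{\lambda,t}p_t}{e}\,d\lambda$. Young's inequality for
the form $H_{\lambda,t}$ gives
\begin{equation}\label{eq:young}
-\chi(t)\le\frac\alpha2\int_0^1\omega_\lambda\ip{H_{\lambda,t}p_t}{p_t}\,d\lambda
+\frac1{2\alpha}\int_0^1\frac{\ip{H_{\lambda,t}e}{e}}{\omega_\lambda}\,d\lambda .
\end{equation}

For the first integral, Taylor's formula on the segment from $0$ to $p_t$ gives
\[
\int_0^1\omega_\lambda\ip{H_{\lambda,t}p_t}{p_t}\,d\lambda
=\psi(p_t)+\delta\ip{\nabla\psi(p_t)}{p_t}\le\bar\psi(p_t),
\]
where we used $\delta\rho L=s$. By convexity,
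$\int_0^12(1-t)\bar\psi(p_t)\,dt\le\frac23\bar\psi(x)+\frac13\bar\psi(y)$.

For the second integral, Taylor's formula on the segment from $\lambda x$ to
$\lambda y$ gives
\[
\int_0^12(1-t)\ip{H_{\lambda,t}e}{e}\,dt=\frac2{\lambda^2}D_\psi(\lambda y,\lambda x).
\]
Multiplying \eqref{eq:young} by $2(1-t)$, integrating over $t$ and using
\eqref{eq:chi} proves \eqref{eq:slow}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cohort}}\label{pf:cohort}

\begin{proof}
Translate the variables so that $x=0$. Let
$\phi_i=\frac\rho{n\sigma_i}D_{f_i}(\cdot,0)$, and let $\xi=i$ with probability
$\sigma_i/\rho$. Then $\phi=\E\phi_\xi=D_f(\cdot,0)$ is $\bar L$-smooth, and
\eqref{eq:score} gives $D_{\phi_i}\le\rho D_\phi$. With
$\tilde\phi=\frac1N\sum_k\phi_{\xi_k}$ and $Q(z)=\ip gz+\frac s2\|z\|^2$, we have
\[
M_w=Q+\tilde\phi,\qquad M_{\mathbf 1}=Q+\phi .
\]
The minimizer $Y$ is a symmetric function of the draws. Taking the inner product
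of $\nabla M_w(Y)=0$ with $Y$ and using convexity, we get
$\tilde\phi(Y)+s\|Y\|^2\le\|g\|\|Y\|$. As $\tilde\phi\ge0$, this gives
$\|Y\|\le\|g\|/s$ and then
\begin{equation}\label{eq:energy}
\tilde\phi(Y)+s\|Y\|^2\le\|g\|^2/s .
\end{equation}
The point $y$ is deterministic and minimizes $M_{\mathbf 1}$, so
$\E M_w(y)=M_{\mathbf 1}(y)\le M_{\mathbf 1}(\E Y)$. By strong convexity of $M_w$
and convexity of $Q$,
\[
\frac s2\E\|Y-y\|^2\le\E M_w(y)-\E M_w(Y)\le M_{\mathbf 1}(\E Y)-\E M_w(Y)
\le\phi(\E Y)-\E\tilde\phi(Y).
\]
By Theorem~\ref{thm:sampling} and \eqref{eq:energy}, the right-hand side is at
most $\eta\|g\|^2/s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solve}}\label{pf:solve}

\begin{proof}
The parameters satisfy $q_i\le\tau+\tau_i\le1$ and $\ell\tau^2\le s/2$. Let
$E_i=D_{\psi_i}(\cdot,Y)$. This function is nonnegative, convex and
$\ell_i$-smooth, and it vanishes at $Y$. Consider the Lyapunov function
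\[
\Psi=\sum_i\big(E_i(u_i)+E_i(v_i)\big)+\frac{(1+2\tau)s}2\|z-Y\|^2 .
\]
Condition on the state before a round, and mark values after the round with $+$.
Put $e_i=\nabla E_i(y_i)$ and $\Delta_i=\|\nabla\psi_i(y_i)-h_i\|^2$.

\textbf{STEP 1 (Local points).} Convexity and smoothness give
\begin{align*}
E_i(y_i)&\le E_i(u_i)+\ip{e_i}{y_i-u_i},\\
E_i(y_i)&\le E_i(v_i)+\ip{e_i}{y_i-v_i}-\Delta_i/(2\ell_i),\\
E_i(y_i)&\le\ip{e_i}{y_i-Y}.
\end{align*}
Combine these with weights $1-\tau-\tau_i$, $\tau_i$ and $\tau$. Then use
$E_i(u_i^+)\le E_i(y_i)+\tau\ip{e_i}{z^+-z}+\frac12\ell_i\tau^2\|z^+-z\|^2$ and sum
over $i$:
\begin{align*}
\sum_iE_i(u_i^+)\le{}&\sum_i\Big[(1-\tau-\tau_i)E_i(u_i)+\tau_iE_i(v_i)
-\frac{\tau_i\Delta_i}{2\ell_i}\Big]\\
&+\tau\Big\langle\sum_ie_i,\,z^+-Y\Big\rangle+\frac s4\|z^+-z\|^2 .
\end{align*}

\textbf{STEP 2 (Server point).} Let $\zeta=\hat g-\sum_i\nabla\psi_i(y_i)$. Then
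$\E\zeta=0$ and $\E\|\zeta\|^2\le\sum_i\Delta_i/q_i$. The update of $z$ and the
optimality of $Y$ say that
\[
g+\hat g+s(z^+-x)+\frac s\tau(z^+-z)=0,\qquad g+\sum_i\nabla\psi_i(Y)+s(Y-x)=0 .
\]
Subtracting, $\sum_ie_i=-\zeta-s(z^+-Y)-\frac s\tau(z^+-z)$. Together with
$-\tau\ip\zeta{z^+-z}\le\frac s4\|z^+-z\|^2+\frac{\tau^2}s\|\zeta\|^2$, this gives
\begin{align*}
&\tau\Big\langle\sum_ie_i,\,z^+-Y\Big\rangle+\frac s4\|z^+-z\|^2\\
&\qquad\le\frac s2\|z-Y\|^2-\frac{(1+2\tau)s}2\|z^+-Y\|^2
-\tau\ip\zeta{z-Y}+\frac{\tau^2}s\|\zeta\|^2 .
\end{align*}

\textbf{STEP 3 (Contraction).} Since $\tau_iq_i\ge\tau_i^2=2\ell_i\tau^2/s$, we have
$\frac{\tau^2}s\E\|\zeta\|^2\le\sum_i\tau_i\Delta_i/(2\ell_i)$. Also
$\E E_i(v_i^+)=q_iE_i(u_i)+(1-q_i)E_i(v_i)$. Adding everything and using
$q_i=\tau_i+\tau/2$,
\[
\E\Psi^+\le\Big(1-\frac\tau2\Big)\sum_i\big(E_i(u_i)+E_i(v_i)\big)
+\frac s2\|z-Y\|^2\le\Big(1-\frac\tau2\Big)\Psi .
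\]
At the start,
$\sum_iE_i(x)+\frac s2\|x-Y\|^2=M_w(x)-M_w(Y)\le\|g\|^2/(2s)$, because
$\nabla M_w(x)=g$. So initially $\Psi\le3\|g\|^2/(2s)$. After
$R=\lceil2\tau^{-1}\ln(12/\theta^2)\rceil$ rounds we obtain
$\E\|z-Y\|^2\le\theta^2\|g\|^2/(4s^2)$.

\textbf{STEP 4 (Costs).} Since $\E\ell=\bar L$, Jensen's inequality gives the
bound on $\E R$. Given $w$, a client with $w_i>0$ computes
$\cO(1+q_iR)=\cO((1+\sqrt{\ell_i/s})\ln\frac2\theta)$ gradients in expectation,
and the other clients compute none. Finally, $\mathrm{Prob}(w_i>0)\le\pi_i$, and
the Cauchy--Schwarz inequality gives
$\E\sqrt{w_i}\le\sqrt{\pi_i\,\E w_i}=\sqrt{\pi_i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Let $x_P$ denote the minimizer of $P$. In every call $\textsc{Cycle}_j(P,x)$, the
function $P-f$ is a quadratic with Hessian $s_{j-1}I$.

\textbf{STEP 1 (One cycle).} We show by downward induction on $j$ that the output
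$x^+$ of such a call, with fixed inputs, satisfies
\begin{equation}\label{eq:cycle}
\E\|\nabla P(x^+)\|^2\le9s_j^2r^2,\qquad\text{where }r=\|x-x_P\| .
\end{equation}
If $s_j\ge\bar L$, then $x^+=x$ and $P$ is $2s_j$-smooth, so \eqref{eq:cycle}
holds.

Now let $s_j<\bar L$. The inequalities $P'(x_{P'})\le P'(x_P)$ and
$P(x_P)\le P(x_{P'})$ imply $\|x-x_{P'}\|\le r$. The induction hypothesis gives
\[
\E\|\nabla P'(x')\|^2\le9s_{j+1}^2r^2 .
\]
Conditionally on $x'$, we have $M_{\mathbf 1}=P'-P'(x')$, whose minimizer is
$x_{P'}$. Lemmas~\ref{lem:cohort} and~\ref{lem:solve} each contribute a
root-mean-square error of at most $\theta_j\|\nabla P'(x')\|/(2s_j)$. Hence
\[
\E\|x''-x_{P'}\|^2\le\frac{\theta_j^2}{s_j^2}\E\|\nabla P'(x')\|^2
\le9\theta_j^2b_j^2r^2 .
\]
Applying the induction hypothesis again, conditionally on $x''$,
\[
\E\|\nabla P'(x^+)\|^2\le81\,\theta_j^2b_j^4s_j^2r^2=s_j^2r^2 .
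\]
Since $P'$ is $s_j$-strongly convex,
$s_j\|x^+-x_{P'}\|\le\|\nabla P'(x^+)\|$. Therefore
\[
\|\nabla P(x^+)\|\le\|\nabla P'(x^+)\|+s_j\|x^+-x\|\le2\|\nabla P'(x^+)\|+s_jr ,
\]
and Minkowski's inequality proves \eqref{eq:cycle}.

\textbf{STEP 2 (Linear convergence).} With $j=0$ and $s_0=\mu/6$, inequality
\eqref{eq:cycle} and strong convexity give
\begin{equation}\label{eq:outer}
\mu^2\E\|x_{t+1}-x_\star\|^2\le\E\|\nabla f(x_{t+1})\|^2
\le\frac{\mu^2}4\E\|x_t-x_\star\|^2\le\frac14\E\|\nabla f(x_t)\|^2 .
\end{equation}
This proves (i).

\textbf{STEP 3 (Two sums).} Call level $j$ active if $s_j<\bar L$. In one
iteration, an active level $j$ is executed $2^j$ times. It satisfies
$(b_j/2)^9<6\bar\kappa$, so $(10/9)^j=\log_2b_j=\cO(\Lambda)$. Since
$(10/9)^7>2$, we also have $2^j=\cO(\Lambda^7)$. Consequently,
\begin{equation}\label{eq:sums}
\sum_{j\text{ active}}2^j\ln b_j=\cO(\Lambda^8),\qquad
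\sum_{j\ge0}2^jb_j^{-1/2}\ln b_j=\cO(1).
\end{equation}
The second series converges because $b_j$ grows doubly exponentially.

\textbf{STEP 4 (Rounds).} We have $\ln(2/\theta_j)=\cO(\ln b_j)$ and
$\sqrt{\mu/s_j}=\cO(b_j^{-9/2})$. By Lemma~\ref{lem:solve}, one execution of an
active level, without its recursive calls, takes
$\cO(\sqrt{\bar\kappa}\,b_j^{-9/2}\ln b_j)$ rounds in expectation. This includes
the pass over all clients. The second sum in \eqref{eq:sums} gives (ii).

\textbf{STEP 5 (Gradients).} Since $\rho\le\bar\kappa$, the cohort at level $j$ has
size $\cO(\rho\Lambda^2b_j^8)$. Thus
$\sqrt{\pi_i}=\cO(b_j^4\min\{1,\Lambda\sqrt{\sigma_i}\})$. By
Lemma~\ref{lem:solve}, one execution costs client $i$
\[
\cO\Big(\ln b_j+b_j^{-1/2}\ln b_j\cdot\min\{1,\Lambda\sqrt{\sigma_i}\}
\sqrt{\kappa_i/n}\Big)
\]
gradients in expectation. Now \eqref{eq:sums} gives (iii). The bound on the total
follows from the Cauchy--Schwarz inequality
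$\sum_i\sqrt{\sigma_i\kappa_i/n}\le\sqrt{\rho\bar\kappa}$.
\end{proof}

\section{Proofs for Section~\ref{sec:interp} (ShareSkip-I)}\label{pf:interp}

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Condition on $x_t$ and put $r=\|x_t-x_\star\|$. Define
\[
P_w(z)=\frac1n\sum_{i=1}^nw_if_i(z)+\frac s2\|z-x_t\|^2,
\]
and let $Y$ and $y$ minimize $P_w$ and $P_{\mathbf 1}$. We bound three distances.

First, $\nabla f(y)=s(x_t-y)$ and strong convexity give
$\|y-x_\star\|\le\frac s{s+\mu}r=r/8$.

Second, by interpolation, $P_w$ equals up to a constant the model \eqref{eq:model}
with base point $x_\star$ and $g=s(x_\star-x_t)$. Lemma~\ref{lem:cohort} with
$\eta=\frac1{32}$ gives $\E\|Y-y\|^2\le(r/4)^2$.

Third, $P_w$ also equals up to a constant the model with base point $x_t$ and
$g=g_t$. The function $\frac1n\sum_iw_if_i$ is an average of functions
$\frac\rho{n\sigma_i}f_i$. By \eqref{eq:score}, each of these is
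$\rho\bar L$-smooth, and its gradient vanishes at $x_\star$. Hence
$\|g_t\|\le\rho\bar Lr$, and Lemma~\ref{lem:solve} gives
$\E\|x_{t+1}-Y\|^2\le(r/8)^2$.

Minkowski's inequality now yields $\E\|x_{t+1}-x_\star\|^2\le r^2/4$.

For the costs, note that $N(s,\frac1{32})=\cO(\rho\Lambda^2)$,
$\pi_i=\cO(\Lambda^2\sigma_i)$ and $\ln\frac2\theta=\cO(\Lambda)$. Moreover,
$\sigma_i\le\sqrt{\sigma_i\kappa_i/n}$ by Assumption~\ref{asm:main}. Substituting
these into Lemma~\ref{lem:solve} gives the stated bounds. They also cover the one
gradient per cohort member used for $g_t$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower} (Lower Bounds)}\label{pf:lower}

We use the chain function of \citet[Section~2.1.4]{nesterov}. Direct sums of such
chains appear in \citet{lanzhou}, and the split into even and odd links appears in
\citet{arjevani}. For $k>1$ and a constant $x^{(0)}>0$, let
\[
C_k(x)=\frac\mu2\|x\|^2+\frac{(k-1)\mu}8\sum_{j\ge0}\big(x^{(j)}-x^{(j+1)}\big)^2,
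\qquad x=(x^{(1)},x^{(2)},\dots)\in\ell_2 .
\]
This function is $\mu$-strongly convex and $k\mu$-smooth. Its minimizer has
coordinates $x^{(0)}\beta^j$, where $\beta=\frac{\sqrt k-1}{\sqrt k+1}$. If $x$ is
supported on the first $m$ coordinates, then $\nabla C_k(x)$ is supported on the
first $m+1$, and
\begin{equation}\label{eq:tail}
\|x-x_{C_k}\|^2\ge e^{-m/\nu(k)}\|x_{C_k}\|^2,\qquad\text{where}\quad
\nu(k):=\frac1{2\ln(1/\beta)}\ge\frac{\sqrt k-1}4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\sigma(S)=\sum_{i\in S}\sigma_i$ and $k_i=\kappa_i/(n\sigma_i)\ge1$.

\textbf{STEP 1 (Each group shares a chain).} Let $S_1,\dots,S_m$ be disjoint sets
of clients with $\sigma(S_a)\ge1$, and let $K_a=\min_{i\in S_a}k_i$. We construct a
problem with interpolation on which
\begin{equation}\label{eq:groups}
\sum_{a=1}^m\sum_{i\in S_a}\E G_i\ge\frac14\sum_{a=1}^m(\sqrt{K_a}-1)\ln\frac1\eps .
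\end{equation}
Discard the groups with $K_a=1$. If none remains, there is nothing to prove. Split
the variable into blocks $x_{[a]}\in\ell_2$, one for each remaining group. Set
\[
f_i(x)=\frac{n\sigma_i}{\sigma(S_a)}\,C_{K_a}(x_{[a]})\quad\text{for }i\in S_a,
\]
and $f_i=0$ for all other clients. Then $f=\sum_aC_{K_a}(x_{[a]})$ is
$\mu$-strongly convex, and interpolation holds. Since $\sigma(S_a)\ge1$, we have
$D_{f_i}\le n\sigma_iD_f$, and $f_i$ has smoothness constant at most
$n\sigma_iK_a\mu\le L_i$. So Assumption~\ref{asm:main} holds.

Let $\nu_a=\nu(K_a)$ and $\bar\nu=\sum_a\nu_a$. Choose the constants $x^{(0)}$ so
that block $a$ of $x_\star$ has squared norm $\nu_a/\bar\nu$. Let
$H_a=\sum_{i\in S_a}G_i$. Block $a$ of the output is supported on its first $H_a$
coordinates. By \eqref{eq:tail} and Jensen's inequality,
\[
\eps\ge\E\sum_a\frac{\nu_a}{\bar\nu}e^{-H_a/\nu_a}
\ge\exp\Big(-\frac1{\bar\nu}\sum_a\E H_a\Big),
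\]
which implies \eqref{eq:groups}.

\textbf{STEP 2 (Part (i)).} If $\sigma(I)<1$, take $I_0=I$. Otherwise sort $I$ by
decreasing $k_i$. Cut it into consecutive groups $S_1,\dots,S_m$, closing each
group as soon as its total score reaches $1$. The remainder $S_{m+1}$ has score
below $1$, and every group has score below $2$. Take $I_0=S_1$. Since $k_i\le K_a$
for $i\in S_{a+1}$,
\[
\sum_{i\in I\setminus I_0}\sigma_i(\sqrt{k_i}-1)\le2\sum_{a=1}^m(\sqrt{K_a}-1).
\]
As $\sigma_i\sqrt{k_i}=\sqrt{\sigma_i\kappa_i/n}$, part (i) follows from
\eqref{eq:groups}.

\textbf{STEP 3 (Part (ii)).} Group all clients in the same way. Now
$K_a=\kappa/\rho$ and $\rho<2m+1\le3m$, so \eqref{eq:groups} gives the second term.
For the first term, take $f_i(x)=\frac\mu2\|x\|^2-x^{(i)}$. The minimizer has $n$
equal nonzero coordinates, and coordinate $i$ of the output is zero unless
$G_i\ge1$. Hence $\sum_i\E G_i\ge(1-\eps)n$. Use whichever of the two problems
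gives the larger bound.

\textbf{STEP 4 (Part (iii)).} Give half of the clients the loss
\[
\frac\mu2\|x\|^2+\frac{(\kappa-1)\mu}4\sum_{j\text{ even}}\big(x^{(j)}-x^{(j+1)}\big)^2,
\]
and give the other half the same loss with odd $j$. These losses are
$\kappa\mu$-smooth, their average is $C_\kappa$, and
$D_{f_i}\le2D_f\le n\sigma_iD_f$. No client holds two consecutive links. So a round
reveals at most one new coordinate, however many gradients are computed. If $R$ is
the number of rounds, \eqref{eq:tail} and Jensen's inequality give
$\eps\ge\exp(-\E R/\nu(\kappa))$, which proves (iii).
\end{proof}

\end{document}
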